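# On a Truncated DeGroot-Friedkin Model: Thresholds for Convergence and Chaos of Social Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies reflected appraisal on a fixed, strongly connected network of $n$ individuals when every issue is discussed only $T$ times. Each individual's next self-confidence level is the share of the final opinions that she actually contributed. The case $T=\infty$ is the DeGroot-Friedkin model, whose non-autocratic trajectories all have the same limit. For large $n$, we determine when this conclusion survives truncation, in the worst case over networks whose eigenvector centralities agree within a factor $1+\epsilon$. For an absolute constant $A$ and $An^{-1/3}\le\epsilon\le n/A$, the smallest $T$ at which convergence can fail has the exact order $n(\epsilon^{-1}+\epsilon^{-4})$. At this order there are networks with multiple equilibria, permanent oscillation and chaos. For $\epsilon\le n^{-1/3}(\ln n)^{-2}$, in contrast, all non-autocratic trajectories converge exponentially to one equilibrium, on every network and for every $T$. The critical imbalance of centralities is therefore $n^{-1/3}$, up to a logarithmic factor.

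## I. Introduction

Models of opinion formation, such as those of DeGroot [1] and of Friedkin and Johnsen [2], express the final opinions of a group as averages of its initial opinions. The mean weight of an individual's initial opinion in these averages is her social power. According to the reflected appraisal mechanism [3], the power that she exercises on one issue becomes her self-confidence on the next.

The DeGroot-Friedkin model of Jia et al. [4] combines this mechanism with DeGroot averaging. Its main prediction is that a strongly connected group settles into one power structure, determined by the eigenvector centralities of the network. Later work proved exponential convergence on non-star networks and treated switching networks [5], found a variational interpretation [6], and included stubborn individuals [7].

The DeGroot-Friedkin model lets each discussion run until consensus. Xu, Liu and Başar [8] observed that real discussions stop earlier, and proposed to update self-confidence after $T$ steps of a distributed estimator of social power. They analyzed $T=1$ on doubly stochastic networks, with the estimator started from the current self-confidence levels. They expected similar behavior on general networks and for larger $T$. Their one-step model has since been extended to switching doubly stochastic networks [9] and to continuous time [10], and Jia, Friedkin and Bullo [11] proved that it converges on every strongly connected network.

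In these one-step models, self-confidence is a running estimate that is carried over between updates. It is not the power exercised in the discussion that has just ended. That power is the output of the scheme of [8] when the estimator is restarted from equal shares on each issue. We study this version and call it the Truncated DeGroot-Friedkin model. The closest earlier model known to us is the single-issue model of [7]. It also feeds back power measured before opinions settle, and it was shown there to converge when every individual's stubbornness exceeds $1/2$. We know of no earlier analysis of the truncated model. Our theorems concern this model only, and not the version with carry-over.

Let $T_{\rm crit}(n,\epsilon)$ be the smallest $T$ for which the non-autocratic trajectories fail to have a common limit on some strongly connected network of $n$ individuals whose centralities agree within a factor $1+\epsilon$. We prove that, for an absolute constant $A$ and all sufficiently large $n$,

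$$
T_{\rm crit}(n,\epsilon)=
\begin{cases}
\Theta\big(n(\epsilon^{-1}+\epsilon^{-4})\big), & An^{-1/3}\le \epsilon\le n/A,\\[2pt]
\infty, & \epsilon\le n^{-1/3}(\ln n)^{-2}.
\end{cases}\tag{1}
$$

Thus a bounded number of discussions per issue can produce chaos in a very unequal group. If centralities differ by at most a factor of two, order $n$ discussions are needed. As the imbalance falls to order $n^{-1/3}$, the number rises to order $n^{7/3}$, and slightly below this imbalance no number suffices.

The instability comes from a wave of influence that travels around a ring of teams. Self-confidence sets the speed of the wave, and the position of the wave when the discussion stops sets the next self-confidence levels. Related features of nearly periodic Markov chains, without feedback, appear in [12], [13]. The exponent $1/3$ has an arithmetic origin: two teams of different sizes can agree in size within a factor $1+\epsilon$ only if each has at least $1/\epsilon$ members. The main difficulty is to make this obstruction apply to arbitrary weighted networks, which need not contain teams. We do so by combining an integrality argument with a version of Rolle's theorem for Markov chains.

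Section II recalls the original model and Section III introduces the truncated one. Section IV proves convergence, Section V constructs the networks on which it fails, and Section VI concludes.

**Notation.** Vectors are columns, a prime denotes transposition, and $[n]=\{1,\dots,n\}$. We write $\mathbf 1$ for the all-ones vector, $e_k$ for the $k$th unit vector, and $\Delta=\{x\ge0:\mathbf 1'x=1\}$. The $i$th entry of $f$ is $f_i$ or $f(i)$. Products and functions of vectors are taken entrywise, and $1[\cdot]$ is an indicator. We use $\|\cdot\|_p$ for the usual vector norms and the induced matrix norms. The symbols $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ hide absolute constants only. Finally, $\ell=\ln n$ and $\epsilon_n=n^{-1/3}\ell^{-2}$.

## II. The DeGroot-Friedkin Model

### A. Discussion of one issue

The network is described by a relative interaction matrix $C=[c_{ij}]$ of order $n\ge3$. Unless stated otherwise, $C$ is row stochastic and irreducible, and its diagonal is zero. Individual $i$ gives weight $x_i(s)$ to her own opinion on issue $s$ and divides the rest according to row $i$ of $C$. The opinions obey

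$$
y(s,t+1)=W(x(s))\,y(s,t),\qquad W(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))C. \tag{2}
$$

Let $\gamma>0$ satisfy $\gamma'C=\gamma'$. Its entries are the eigenvector centralities. We call

$$
\kappa=\kappa(C)=\max_{i,j}\gamma_i/\gamma_j
$$

the centrality ratio. It equals $1$ exactly when $C$ is doubly stochastic.

### B. Self-confidence along a sequence of issues

For $x\in[0,1)^n$, the matrix $W(x)$ has a unique stationary vector $u(x)\in\Delta$, with entries proportional to $\gamma_i/(1-x_i)$. The DeGroot-Friedkin model is $x(s+1)=u(x(s))$.

**Theorem 1** ([4, Theorem 4.1]). *Suppose that the graph of $C$ is not a star. Then the DeGroot-Friedkin model has exactly one equilibrium in the interior of $\Delta$, and it attracts every trajectory starting in $\Delta\setminus\{e_1,\dots,e_n\}$.*

On a star, all these trajectories converge to the state in which the center holds all the power [4].

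## III. Truncated DeGroot-Friedkin Model

Suppose that each issue is closed after $T\ge1$ discussions. The final opinions are $W(x(s))^Ty(s,0)$, so the social power of individual $j$ is the average of column $j$ of $W(x(s))^T$. This is the definition of power used in [3], [7]. Reflected appraisal gives the Truncated DeGroot-Friedkin model

$$
x(s+1)=F(x(s)),\qquad F(x)=\tfrac1n\,(W(x)')^T\,\mathbf 1 . \tag{3}
$$

Equivalently, $F(x)=p(T)$, where $p(t+1)=W(x)'p(t)$ and $p(0)=\frac1n\mathbf 1$. This is the distributed finite-step scheme of [8] with a uniform start.

**Remark.** The initial levels need not sum to one. We allow any $x(0)\in[0,1)^n$ and call such states non-autocratic. ∎

Fix $x\in[0,1)^n$. Put $r=\mathbf 1-x$, $R=\operatorname{diag}(r)$, $m=n\,u(x)$, $M=\operatorname{diag}(m)$ and $W=W(x)$. Let $\hat C$ be the stochastic matrix with entries $\gamma_jc_{ji}/\gamma_i$. The time reversal of $W$ is

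$$
P=M^{-1}W'M=I-R(I-\hat C). \tag{4}
$$

Both $W$ and $P$ are stochastic, and $m'W=m'P=m'$. Define

$$
h_t=nM^{-1}p(t),\qquad d_t=h_t-\mathbf 1,\qquad \langle f\rangle=m'f .
$$

Then $h_0=1/m$, $h_t=P^th_0$ and $d_t=P^td_0$. We add the index $x$ when the dependence on $x$ matters.

**Lemma 1.** *Let $\rho=\min_ir_i$. For all $i$ and $t$,*

$$
\frac{\rho}{\kappa n}\le r_ip_i(t)\le\frac{\kappa}{n},\qquad p_i(t+1)\le p_i(t)+\frac\kappa n .
$$

*In particular, $F(x)$ lies in the interior of $\Delta$.*

*Proof.* Each $h_t(j)$ is a convex combination of the numbers $1/m_k$, and $m_ir_i/m_k=\gamma_ir_k/\gamma_k$. Hence $\rho/\kappa\le m_ir_ih_t(j)\le\kappa$ for all $i,j$. The case $j=i$ is the first claim. The second follows from $p_i(t+1)=x_ip_i(t)+m_ir_i(\hat Ch_t)_i/n$. ∎

**Lemma 2.** *Suppose that $\kappa\le1.1$ and $n$ is sufficiently large. Then*

$$
\Omega=\Big\{x\in\Delta:\ \tfrac1{2n}\le x_i\le\tfrac3{2n}\ \text{ for all } i\Big\}
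$$

*is forward invariant. Every non-autocratic trajectory enters $\Omega$ within a number of issues that depends only on $\max_ix_i(0)$.*

*Proof.* Suppose that $F_i(x)>1/2$, and let $p=p(T-1)$. Lemma 1 gives $p_i\ge1/2-\kappa/n$ and $p_j\ge\rho/(\kappa n)$. Also $\sum_jc_{ji}\le\kappa$, because $\gamma'C=\gamma'$. Therefore

$$
1-F_i(x)=r_ip_i+\sum_{j\ne i}p_j(1-r_jc_{ji})\ge\rho\Big(\frac12-\frac\kappa n+\frac{n-1-\kappa}{\kappa n}\Big)\ge\frac43\rho .
$$

So $\rho$ grows by a factor of at least $4/3$ per issue until all entries are at most $1/2$. By Lemma 1, all entries are at most $3/n$ one issue later. Finally, if $\max_ix_i\le3/n$, then $(1-3/n)/(\kappa n)\le F_i(x)\le\kappa/(n-3)$, and so $F(x)\in\Omega$. ∎

**Lemma 3.** *The Jacobian of $F$ satisfies*

$$
DF(x)v=\sum_{t=0}^{T-1}(W')^{T-1-t}(I-C')\big(p(t)v\big). \tag{5}
$$

*Equivalently, $DF(x)=ML_xR^{-1}$, where*

$$
L_xv=\frac1n(I-P)\sum_{t=0}^{T-1}P^{T-1-t}(h_tv). \tag{6}
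$$

*Proof.* For fixed $p$, the derivative of $W(x)'p$ in the direction $v$ is $(I-C')(pv)$. The product rule gives (5). For (6), substitute $I-C'=(I-W')R^{-1}$, $W'=MPM^{-1}$ and $p(t)=Mh_t/n$. ∎

We will also use summation by parts. For any vectors $g_t$ and $0\le\tau<T$,

$$
\sum_{t=\tau}^{T-1}(I-P)P^{T-1-t}g_t=g_T-P^{T-\tau}g_\tau+\sum_{t=\tau}^{T-1}P^{T-1-t}(g_t-g_{t+1}). \tag{7}
$$

## IV. Equilibria and Stability Below the Thresholds

**Theorem 2 (Convergence).** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $\epsilon>0$, and $C$ is stochastic and irreducible, with zero diagonal and $\kappa(C)\le1+\epsilon$. Suppose that one of the following holds:*

*(a) $T\le c_0\,n(\epsilon^{-1}+\epsilon^{-4})$;*

*(b) $\epsilon\le n^{-1/3}(\ln n)^{-2}$, and $T\ge1$ is arbitrary.*

*Then model (3) has exactly one equilibrium $x^*$ in $[0,1)^n$, and it lies in the interior of $\Delta$. For every $x(0)\in[0,1)^n$ there is an $s_0$, depending only on $\max_ix_i(0)$, such that*

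$$
\|x(s_0+s)-x^*\|_1\le n\,2^{-s}\qquad\text{for all } s\ge0 .
$$

Neither the hypotheses nor the rate involve the mixing time or the smallest positive weight of the network.

We prove the theorem through a sequence of lemmas. In Lemmas 4–9 we assume that $n$ is sufficiently large, that $\kappa\le1+\epsilon$ with $\epsilon_n\le\epsilon\le1/10$, and that $x\in\Omega$. Set

$$
\Lambda=\max_{x\in\Omega}\|L_x\|_1,\qquad T_*=n^3\ell^2 .
$$

Our bounds on $\Lambda$ can be much larger than one. Lemmas 5 and 6 will show that it is enough to make $\epsilon\Lambda$ small. Lemmas 7 and 8 achieve this in case (b) for $T\le T_*$, and Lemma 9 treats $T>T_*$.

### A. Basic estimates

**Lemma 4.** *Let $Q$ be $W$ or $P$. The following properties hold.*

*(i) $\|m-\mathbf 1\|_\infty\le2\epsilon$, and $\|d_t\|_\infty\le2\epsilon$ for all $t$.*

*(ii) For an absolute constant $A_0$, all $p\in[1,\infty]$, and all integers $l\ge1$ and $t\ge0$,*

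$$
\|Q^t\|_p\le2,\qquad \|(I-Q)^lQ^t\|_p\le2\Big(A_0\sqrt{\tfrac{l\,n}{t+1}}\Big)^l .
$$

*(iii) For every $k\in[n]$, the vectors $f^t=Q^te_k$ satisfy*

$$
\sum_{t\ge0}\sum_{i,j}m_iQ_{ij}\Big(\sqrt{f^t_j}-\sqrt{f^{t+1}_i}\Big)^2\lesssim\ell .
$$

*Proof.* (i) We have $m_i/m_j\le\kappa/(1-\frac3{2n})\le1+2\epsilon$, and the $m_i$ have mean one. Hence $m_i$ and $1/m_i$ are within $2\epsilon$ of one. Now use $d_t=P^td_0$.

(ii) Write $Q=\alpha I+(1-\alpha)\tilde Q$ with $\alpha=1/(2n)$. The matrix $\tilde Q$ is stochastic and $m'\tilde Q=m'$. Thus $Q$ and $\tilde Q$ have norm at most one in the $p$-norm weighted by $m$. Moreover, $Q^t=\sum_j\pi_j\tilde Q^j$, where $\pi$ is the binomial law with parameters $t$ and $1-\alpha$. By unimodality and the standard bound on the largest binomial probability, the weighted norm of $(I-Q)Q^t$ is at most

$$
\sum_{j\in\mathbb Z}|\pi_j-\pi_{j-1}|=2\max_j\pi_j\le A_0\sqrt{n/(t+1)} .
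$$

Apply this to $l$ factors $(I-Q)Q^{\lfloor t/l\rfloor}$. Removing the weights costs a factor of at most $2$.

(iii) We use $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$. It shows that the $t$th term is at most $\langle f^t\ln f^t\rangle-\langle f^{t+1}\ln f^{t+1}\rangle$. These differences telescope. The initial value is $0$, and Jensen's inequality gives $\langle f^t\ln f^t\rangle\ge m_k\ln(m_k/n)$. ∎

Parts (i) and (ii) give

$$
\|d_{t+1}-d_t\|_\infty\lesssim\epsilon\sqrt{n/(t+1)} . \tag{8}
$$

Applying (7) to (6) with $\tau=0$, and then using (8), we obtain

$$
\|L_x\|_1\lesssim\frac{1+V}{n},\qquad V:=\max_k\sum_{t<T}|d_{t+1}(k)-d_t(k)|\lesssim\epsilon\sqrt{nT}. \tag{9}
$$

### B. Cancellation between consecutive issues

For a stochastic matrix $Q$, put $\Gamma_Q(f,g)=Q(fg)-(Qf)(Qg)$. Its $i$th entry is the covariance of $f_j$ and $g_j$ when $j$ is drawn from row $i$ of $Q$. When one factor in a covariance is centered at its mean, the other may be centered at any constant.

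The next proof uses entropy increments as in [14], and the moment argument of Khas'minskii [15].

**Lemma 5.** *Let $x,z\in\Omega$, $k\in[n]$ and $f^s=P_x^se_k$. Let $P$, $d_t$ and $\Gamma=\Gamma_P$ refer to $z$. Then, for $0\le t\le T$,*

$$
\sum_{s<T}\|\Gamma(d_t,f^s)\|_1\lesssim\epsilon\,\ell^{3/2}\sqrt{T/(t+1)} .
$$

*Proof.* Put $q=\Gamma(d_t,d_t)$, and let $m$ also refer to $z$. We first show that

$$
\sum_{s=0}^Tq'f^s\lesssim\epsilon^2\ell^2\,T/(t+1). \tag{10}
$$

Let $\mathcal E_t(i)$ be the Shannon entropy of row $i$ of $P^t$. Define

$$
J_t(i)=\sum_jP_{ij}\,\mathrm{KL}\big(P^t(j,\cdot)\,\|\,P^{t+1}(i,\cdot)\big)=\mathcal E_{t+1}(i)-(P\mathcal E_t)(i),
$$

where KL is relative entropy. Pinsker's inequality and Lemma 4(i) give $q\le8\epsilon^2J_t$. By the data processing inequality, $J_t(i)$ is nonincreasing in $t$. Hence

$$
\sum_{s=0}^tP^sJ_t\le\sum_{s=0}^tP^sJ_{t-s}=\mathcal E_{t+1}\le\ell\,\mathbf 1 .
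$$

Let $(X_s)$ be the stationary Markov chain with transition matrix $P$, and let $Z=\sum_{s=0}^tJ_t(X_s)$. Expand $Z^N$, order the time indices, and apply the last bound $N$ times. This gives $\mathbb EZ^N\le N!\,\ell^N$. By Hölder's inequality with $N=\lceil\ell\rceil$, for every $j$,

$$
\sum_{s=0}^t\langle J_t\,P^se_j\rangle=n\,\mathbb E\big(Z\,1[X_t=j]\big)\le nN\ell\,(m_j/n)^{1-1/N}\lesssim\ell^2 .
$$

It follows that $\sum_{s=0}^tq'P^sf\lesssim\epsilon^2\ell^2\|f\|_1$ for every $f\ge0$. Covering $\{0,\dots,3T\}$ by blocks of length $t+1$ yields

$$
\sum_{s=0}^{3T}q'P^se_k\lesssim\epsilon^2\ell^2\,T/(t+1).
$$

By (4), the chains $P_x$ and $P_z$ have the same jump chain $\hat C$. Their sojourn times have mean at most $3/2$. Given the jump chain, the first $T$ jumps therefore occur by time $3T$ with probability at least $1/2$. Counting visits, we get the entrywise inequalities

$$
\sum_{s=0}^TP_x^s\le\frac32\sum_{s=0}^T\hat C^s\le3\sum_{s=0}^{3T}P_z^s .
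$$

This proves (10).

Now put $\zeta^s_{ij}=\big|\sqrt{f^s_j}-\sqrt{f^{s+1}_i}\big|$. We have

$$
\Gamma(d_t,f^s)(i)=\sum_jP_{ij}\big(d_t(j)-d_{t+1}(i)\big)\big(f^s_j-f^{s+1}_i\big),
$$

and $|f^s_j-f^{s+1}_i|\le2\sqrt{f^{s+1}_i}\,\zeta^s_{ij}+(\zeta^s_{ij})^2$. Since $P_z\le3P_x$ entrywise, Lemma 4(iii) gives $\sum_{s,i,j}P_{ij}(\zeta^s_{ij})^2\lesssim\ell$. By the Cauchy-Schwarz inequality,

$$
\sum_{s<T}\|\Gamma(d_t,f^s)\|_1\lesssim\Big(\ell\sum_{s=1}^Tq'f^s\Big)^{1/2}+\epsilon\ell .
$$

The lemma now follows from (10). ∎

**Lemma 6.** *For all $x,z\in\Omega$,*

$$
\|L_zR_zR_x^{-1}L_x\|_1\lesssim\epsilon\Lambda+\epsilon\,\ell^{3/2}\sqrt{T/n^3}.
$$

*Proof.* It suffices to bound the image of each $e_k$. Keep the notation of Lemma 5, and put

$$
\phi=\frac1n\sum_{s<T}h^x_{T-1-s}(k)\,f^s,\qquad w=R_zR_x^{-1}L_xe_k .
$$

By (6), $L_xe_k=(I-P_x)\phi$, so (4) gives $w=(I-P)\phi$. Furthermore,

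$$
\|w\|_1\lesssim\Lambda,\qquad\|\phi\|_1\lesssim\frac Tn,\qquad\|\Gamma(d_t,\phi)\|_1\lesssim\frac{\epsilon\ell^{3/2}}n\sqrt{\frac T{t+1}}\quad(t\le T). \tag{11}
$$

Write $h^z_t=\mathbf 1+(d_t-d_{t+1})+d_{t+1}$ in (6). This splits $nL_zw$ into three parts.

The first part is $(I-P^T)w$, which has norm $O(\Lambda)$. By (8) and Lemma 4(ii), the norm of the second is at most a constant times

$$
\epsilon\Lambda\sum_{t<T}\frac{n}{\sqrt{(T-t)(t+1)}}\lesssim n\epsilon\Lambda .
$$

For the third part, the definition of $\Gamma$ gives

$$
d_{t+1}w=d_{t+1}\phi-P(d_t\phi)+\Gamma(d_t,\phi). \tag{12}
$$

After telescoping, the third part equals

$$
(I-P)(d_T\phi)-(I-P)P^T(d_0\phi)+\sum_{t<T}(I-P)P^{T-1-t}\,\Gamma(d_t,\phi).
$$

By (12), the first of these terms is $(d_T-d_{T+1})\phi+d_{T+1}w-\Gamma(d_T,\phi)$. We now use (8), (11) and Lemma 4(ii). The vectors $(d_T-d_{T+1})\phi$ and $(I-P)P^T(d_0\phi)$ have norm $O(\epsilon\sqrt{T/n})$. The vector $d_{T+1}w$ has norm $O(\epsilon\Lambda)$. The terms containing $\Gamma$ have total norm $O(\epsilon\ell^{3/2}\sqrt{T/n})$.

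Add the three parts, divide by $n$, and recall that $1/n\le\epsilon$. ∎

### C. Level crossings and integrality

We next improve the bound on $V$ in (9). Say that a level $\tau\in\mathbb R$ *separates* two numbers if exactly one of them exceeds $\tau$. Rolle's theorem bounds the crossings of a function by those of its derivative. The following lemma iterates this idea, with $W-I$ in place of the derivative.

**Lemma 7.** *Let $f\in\mathbb R^n$, $g=Wf$ and $b_l=(W-I)^lf$. Let $\eta_1,\dots,\eta_K>0$, and put $\nu_l=\langle\Gamma_W(b_l,b_l)\rangle/\eta_l^2$. Define*

$$
D(\tau)=\#\{i:\ \tau\text{ separates }f_i,g_i\text{ and }|g_i-f_i|\ge\eta_1\},
$$

$$
B(\tau)=\sum_{i,j}m_iW_{ij}\,1[\tau\text{ separates }g_i,f_j].
$$

*Then, for every $\tau$,*

$$
D(\tau)\lesssim B(\tau)+\sum_{l=1}^K\nu_l+n\sum_{l=1}^{K-1}\frac{\eta_{l+1}}{\eta_l}+\frac{\|b_{K+1}\|_1}{\eta_K}.
$$

*Proof.* Write $\Gamma=\Gamma_W$. Fix an odd, nondecreasing, twice continuously differentiable function $\chi$ with $\chi=1$ on $[1,\infty)$. For $1\le l\le K$, define

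$$
v_0=1[f>\tau],\quad\tilde v_0=1[g>\tau],\quad v_l=\chi(b_l/\eta_l),\quad\tilde v_l=\chi(Wb_l/\eta_l),
$$

and put $G_l=\langle|Wv_l-v_l|\rangle$. Since $m'W=m'$, any two vectors $v,w$ satisfy

$$
\langle(Wv-v)w\rangle=-\langle(Wv)(Ww-w)\rangle-\langle\Gamma(v,w)\rangle .
$$

Consequently, for $0\le l<K$,

$$
\langle(\tilde v_l-v_l)v_{l+1}\rangle\le G_{l+1}+\langle|Wv_l-\tilde v_l|\rangle+\langle|\Gamma(v_l,v_{l+1})|\rangle . \tag{13}
$$

Each entry of $\tilde v_l-v_l$, and each entry of $v_{l+1}$, is zero or has the sign of the corresponding entry of $b_{l+1}$. So every summand on the left of (13) is nonnegative.

For $l=0$, the left side is at least $D(\tau)/2$. We have $\langle|Wv_0-\tilde v_0|\rangle\le B(\tau)$. Centering $v_0$ at $\tilde v_0(i)$ in the $i$th covariance gives $\langle|\Gamma(v_0,v_1)|\rangle\le2B(\tau)$. Hence

$$
D(\tau)\le2G_1+6B(\tau).
$$

For $l\ge1$, Taylor's formula and the Lipschitz property of $\chi$ give, respectively,

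$$
\langle|Wv_l-\tilde v_l|\rangle\lesssim\nu_l,\qquad\langle\Gamma(v_l,v_l)\rangle\lesssim\nu_l .
$$

Let $1\le l<K$. At entries where $|b_{l+1}|\ge\eta_{l+1}$, we have $(\tilde v_l-v_l)v_{l+1}=|\tilde v_l-v_l|$. At all other entries, $|\tilde v_l-v_l|\lesssim\eta_{l+1}/\eta_l$. Thus (13) and the Cauchy-Schwarz inequality imply

$$
G_l\le G_{l+1}+O(\nu_l+\nu_{l+1}+n\eta_{l+1}/\eta_l).
$$

Finally, $G_K\lesssim\nu_K+\|b_{K+1}\|_1/\eta_K$. Summing over $l$ completes the proof. ∎

**Lemma 8.** *If $\epsilon=\epsilon_n$ and $T\le T_*$, then $V\lesssim n^{4/3}\ell$. Consequently, $\epsilon\Lambda\lesssim1/\ell$.*

*Proof.* Fix $k$ and let $f^t=W^te_k$. Then $\langle f^t\rangle=m_k$, and

$$
m_k\big(d_{t+1}(k)-d_t(k)\big)=\mathbf 1'(f^{t+1}-f^t). \tag{14}
$$

Let $H_t$ be the $t$th term in Lemma 4(iii) for $Q=W$, so that $\sum_tH_t\lesssim\ell$.

By (8), the times $t<S_0:=\lceil n^{7/3}\rceil$ contribute $O(n^{4/3})$ to the sum defining $V$. Cover the remaining times by $O(\ell)$ blocks $[S,2S)$, where $S=2^jS_0\le T_*$.

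*Step 1: counting crossings.* For a given block, set

$$
K=\lceil2\log_2n\rceil,\qquad\omega=A_0\sqrt{(K+1)n/S},\qquad\eta_l=2^{l-1}\omega^l/\sqrt S .
$$

Apply Lemma 7 to $f=f^t$, and mark its quantities with $t$. Lemma 4(ii) gives $\|b^t_l\|_p\le2\omega^l$ for $1\le l\le K+1$. Since

$$
\langle\Gamma_W(b_l^t,b_l^t)\rangle=\langle(b_l^t)^2\rangle-\langle(b_l^{t+1})^2\rangle,
$$

the numbers $\nu^t=\sum_l\nu^t_l$ have sum $O(S)$ over the block. Also $\|b^t_{K+1}\|_1/\eta_K\le4\omega\sqrt S\,2^{-K}\le n\omega$. Therefore, for an absolute constant $A_1$,

$$
D_t(\tau)\le A_1B_t(\tau)+N_t,\qquad N_t=A_1(Kn\omega+\nu^t).
$$

Summing over all blocks gives

$$
\sum_tN_t\lesssim(\ell n)^{3/2}\sqrt{T_*}+T_*\lesssim n^3\ell^3 . \tag{15}
$$

Call $t$ *good* if $\epsilon N_t\le1/8$. Since $S\ge n^{7/3}$, we have $\epsilon Kn\omega\lesssim\ell^{-1/2}$. For large $n$, a time that is not good thus has $\epsilon A_1\nu^t>1/16$, so a block contains $O(\epsilon S)$ such times. By (8), they contribute $O(\epsilon^2\sqrt{nS})$ per block, and $O(n^{4/3})$ in total.

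*Step 2: integrality.* Fix a good $t$, write $f=f^t$ and $g=f^{t+1}$, and suppress the index $t$. Define

$$
Z(\tau)=\sum_i\big(1[g_i>\tau]-1[f_i>\tau]\big),\qquad Y(\tau)=\sum_im_i\big(1[g_i>\tau]-1[f_i>\tau]\big),
$$

and $E=Z-Y$. From $m'W=m'$ we get $|Y|\le B$ and $\int Y\,d\tau=0$. Hence (14) equals $\int E\,d\tau$.

Let $D^0(\tau)$ count the indices $i$ for which $\tau$ separates $f_i,g_i$ and $|g_i-f_i|<\eta_1$. Then $\int D^0d\tau\le n\eta_1$. Since $|m_i-1|\le2\epsilon$,

$$
|E|\le2\epsilon N+U,\qquad\text{where } U=2\epsilon(A_1B+D^0).
$$

Now $Z$ is an integer. So if $|E|\le1/2$, then $|E|\le|Y|\le B$. If $|E|>1/2$, then $|E|\le2U$, because $2\epsilon N\le1/4$. In both cases,

$$
|E|\le\min\{2\epsilon N,B\}+2U . \tag{16}
$$

*Step 3: integration over the levels.* The Cauchy-Schwarz inequality gives

$$
\int B\,d\tau=\sum_{i,j}m_iW_{ij}|f_j-g_i|\lesssim\sqrt{H_t}.
$$

The sum of $\int U\,d\tau$ over one block is therefore $O(\epsilon\sqrt{S\ell}+\epsilon nS\eta_1)=O(n^{7/6})$.

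To bound the minimum in (16), let $\sigma=n^{-4/3}$. The union of the intervals $[(1-\sigma)g_i,(1+\sigma)g_i]$ has length at most $2\sigma\|g\|_1\lesssim\sigma$. On this union we use the bound $2\epsilon N$. Outside it, only pairs with $|f_j-g_i|>\sigma g_i$ contribute to $B$. Such pairs satisfy $f_j+g_i\le3|f_j-g_i|/\sigma$, and hence

$$
|f_j-g_i|\le\frac6\sigma\big(\sqrt{f_j}-\sqrt{g_i}\big)^2 .
$$

It follows that $\int\min\{2\epsilon N,B\}\,d\tau\lesssim\epsilon\sigma N_t+H_t/\sigma$. By (15), the sum of these integrals over all good times is

$$
O(\epsilon\sigma n^3\ell^3+\ell/\sigma)=O(n^{4/3}\ell).
$$

This proves the bound on $V$. The bound on $\epsilon\Lambda$ follows from (9). ∎

### D. Very long discussions

We use the theorem of Crouzeix and Palencia [16]. If $P$ is an operator on a finite-dimensional complex Hilbert space and $q$ is a polynomial, then $\|q(P)\|$ is at most $1+\sqrt2$ times the maximum of $|q|$ on the numerical range of $P$. The sector that appears below is a numerical-range version of the eigenvalue bound of Dmitriev and Dynkin [17].

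**Lemma 9.** *If $T>T_*$, then $\Lambda\lesssim1/n+\epsilon n^{1/4}$.*

*Proof.* Write $P=\alpha I+(1-\alpha)\tilde P$ with $\alpha=1/(2n)$, and use the inner product weighted by $m$. The flow $m_i\tilde P_{ij}$ is a circulation, so it is a nonnegative combination of directed cycles of length at most $n$. The shift along a cycle is unitary, and its eigenvalues are roots of unity. Hence the numerical range of $\tilde P$ lies in the convex hull of the roots of unity of order at most $n$. Each point $\mu$ of this hull satisfies

$$
|\mu|\le1,\qquad\operatorname{Re}(1-\mu)\ge\tfrac2n|1-\mu| .
$$

Put $\varrho=|1-\mu|$ and $\lambda=\alpha+(1-\alpha)\mu$. Then

$$
1-|\lambda|^2=(1-\alpha)(1-|\mu|^2)+\alpha(1-\alpha)\varrho^2,\qquad1-|\mu|^2\ge\varrho\,(4/n-\varrho).
$$

So $1-|\lambda|^2\ge\varrho/n$ if $\varrho\le2/n$, and $1-|\lambda|^2\ge n^{-3}$ otherwise. For $t\ge T_*/4$, we conclude that

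$$
|1-\lambda|^2|\lambda|^t\le\max\big\{\varrho^2e^{-t\varrho/(2n)},\,4e^{-t/(2n^3)}\big\}\lesssim(n/t)^2 .
$$

The theorem of [16] gives $\|(I-P)^2P^t\|_2\lesssim(n/t)^2$. Therefore $\|(I-P)^2P^t\|_p\lesssim n^{5/2}/t^2$ for $p=1,\infty$. Multiply the identity

$$
N(I-P)=I-P^N+\sum_{0\le i<j<N}P^i(I-P)^2
$$

by $P^t$, and take $N=\lceil tn^{-5/4}\rceil$. This yields

$$
\|(I-P)P^t\|_p\lesssim n^{5/4}/t\qquad(t\ge T_*/4,\ p=1,\infty). \tag{17}
$$

Now write $nL_xv=(I-P^T)v+\sum_{t<T}(I-P)P^{T-1-t}(d_tv)$, and let $\tau=\lfloor T/2\rfloor$. For the terms with $t<\tau$, apply (17) with $p=1$. For the remaining terms, apply (7), and then bound $d_t-d_{t+1}=(I-P)P^td_0$ by (17) with $p=\infty$. Each of the two sums has norm $O(\epsilon n^{5/4}\|v\|_1)$. ∎

### E. Proof of Theorem 2

First suppose that $\epsilon>1/10$, so that (a) holds. For small $c_0$, we have $T\kappa/n\le1/8$. Lemma 1 gives $F_i(x)\le(1+T\kappa)/n\le1/2$ for all $x\in[0,1)^n$. On $[0,1/2]^n$, Lemma 1 and (5) give $\|DF\|_1\le4T\kappa/n\le1/2$. The contraction principle proves the theorem in this case.

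Now let $\epsilon\le1/10$. If $\epsilon<\epsilon_n$, replace it by $\epsilon_n$, for which (b) holds. Lemmas 2 and 4–9 then apply. We claim that

$$
\|DF(x^s)\cdots DF(x^1)\|_1\le\tfrac n2\,2^{-s}\qquad\text{for all }x^1,\dots,x^s\in\Omega . \tag{18}
$$

In case (b) with $T>T_*$, this follows from Lemma 9, which gives $\|DF\|_1\le1/2$ on $\Omega$.

In case (b) with $T\le T_*$, Lemma 8 gives $\epsilon\Lambda\lesssim1/\ell$, and we have $\epsilon\sqrt{T/n^3}\le n^{-1/3}$. In case (a), we have $T\le2c_0n\epsilon^{-4}$. Then (9) gives $\epsilon\Lambda\lesssim1/n+\sqrt{c_0}$, and $\epsilon\sqrt{T/n^3}\le1/(\epsilon n)\le n^{-2/3}\ell^2$. In both cases, for small $c_0$ and large $n_0$, Lemma 6 yields

$$
6\epsilon\Lambda\le\tfrac14,\qquad2\|L_zR_zR_x^{-1}L_x\|_1\le\tfrac1{16}\qquad(x,z\in\Omega). \tag{19}
$$

By Lemma 3, consecutive factors $L_z$ and $L_x$ in the product (18) are joined by

$$
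R_z^{-1}M_x=R_zR_x^{-1}+E_{zx},\qquad\|R_zR_x^{-1}\|_1\le2,\qquad\|E_{zx}\|_1\le3\epsilon .
$$

Expand the product into $2^{s-1}$ terms. In each term, the factors $E_{zx}$ divide the factors $L$ into runs. Pair off consecutive factors in a run of length $j$. By (19), the run has norm at most $4^{-j}$ if $j$ is even, and at most $2\Lambda\,4^{-(j-1)}$ if $j$ is odd. In both cases its norm is at most $4^{-j}/(3\epsilon)$.

The number of runs exceeds the number of factors $E_{zx}$ by one. So each term has norm $O(4^{-s}/\epsilon)$, and the whole product has norm $O(2^{-s}/\epsilon)$. This proves (18).

The set $\Omega$ is compact, convex and forward invariant, so it contains a fixed point $x^*$. By (18), $\|F^s(x)-x^*\|_1\le n2^{-s}$ for all $x\in\Omega$. Lemma 2 completes the proof. ∎

**Remark.** If $C$ is doubly stochastic and $n\ge n_0$, then (b) applies and $\frac1n\mathbf 1$ is a fixed point. The group therefore reaches the democratic state for every $T$.

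More generally, for a fixed $C$ satisfying (b), the equilibrium $x^*$ tends to the equilibrium of Theorem 1 as $T\to\infty$. Indeed, such a network is not a star. The matrices $W(x)$, $x\in\Omega$, form a compact family of primitive matrices, so $F\to u$ uniformly on $\Omega$. Every limit point of $x^*$ is thus a fixed point of $u$ in $\Omega$. ∎

## V. Oscillation and Chaos Above the Thresholds

We now show that condition (a) is optimal up to a constant in the range stated in (1), and that the exponent in (b) is optimal.

**Theorem 3 (Failure of convergence).** *There is an absolute constant $A$ with the following property. Suppose that $An^{-1/3}\le\epsilon\le n/A$. Then there are a stochastic, irreducible $n\times n$ matrix $C$ with zero diagonal and $\kappa(C)\le1+\epsilon$, an affine function $\varphi$, and positive integers $T_1,T_2\le An(\epsilon^{-1}+\epsilon^{-4})$ such that the following statements hold.*

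*(i) For $T=T_1$, model (3) has at least two equilibria in the interior of $\Delta$. Moreover, the democratic state $\frac1n\mathbf 1$ has a neighborhood in $\Delta$ from which no trajectory converges.*

*(ii) Let $T=T_2$, $\mathcal J_0=[-0.2,0.2]$ and $\mathcal J_1=[0.3,0.7]$. For every binary sequence $(w_s)_{s\ge0}$, some trajectory in the interior of $\Delta$ satisfies $\varphi(x(s))\in\mathcal J_{w_s}$ for all $s$. In particular, $F$ has topological entropy at least $\ln2$ on $\Delta$.*

We first construct the network. Let $\delta>0$ be a small absolute constant, on which the constants in $O(\cdot)$ will not depend. The constant $A$ is chosen after $\delta$.

If $\epsilon\le1$, let $a=\lceil1/\epsilon\rceil$ and $b=a+1$. If $\epsilon>1$, let $a=1$ and $b=1+\lfloor\epsilon\rfloor$. Put

$$
\kappa=b/a\le1+\epsilon,\qquad\beta=(b-a)/b,\qquad\xi=2\kappa/n,
$$

and let $N$ be the smallest even integer with $N\ge\delta^{-3}\beta^{-2}$. In the first case, $1/\beta=b\le3/\epsilon$. In the second, $\beta\ge1/2$ and $\epsilon\le\kappa=b\le2\epsilon$. So, for large $A$,

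$$
Nb\le\delta^3n,\qquad N\xi\le2\delta^3,\qquad\frac{8nN}{\kappa\beta^2}\le An(\epsilon^{-1}+\epsilon^{-4}). \tag{20}
$$

Form a ring of teams $\mathcal T_l$, indexed by $l$ modulo $N$. For $0\le l<N/2$, the team has size $n_l=a$ and we set $\sigma(l)=1$. The other teams have size $n_l=b$ and $\sigma(l)=-1$. Each member of $\mathcal T_l$ divides her relative weights equally among the members of $\mathcal T_{l+1}$. The remaining individuals form a separate directed cycle.

Call the resulting reducible matrix $C_0$. It has the stationary vector $\gamma$ with $\gamma_i=1/n_l$ on $\mathcal T_l$ and $\gamma_i=1/a$ on the separate cycle. Define

$$
\Sigma(x)=\sum_l\frac1{n_l}\sum_{i\in\mathcal T_l}x_i,\qquad\varphi(x)=\frac{\Sigma(x)-\Sigma_0}{\Sigma_1},
$$

where

$$
\Sigma_0=\frac{N(a+b)^2}{4abn},\qquad\Sigma_1=\frac{N(b-a)^2}{4abn}=\frac{N\kappa\beta^2}{4n}.
$$

Let $\mathcal R=\{x\in\Delta:\max_ix_i\le\xi,\ |\varphi(x)|\le2\}$. Finally, let $\Psi(v)=\operatorname{dist}(1+v,4\mathbb Z)-1$. This is an odd function, equal to $v$ on $[-1,1]$ and to $2-v$ on $[1,3]$.

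**Lemma 10.** *For each $\lambda\in[1,4]$ there is a positive integer $T\le8nN/(\kappa\beta^2)$ such that the map (3) for $C_0$ satisfies*

$$
\varphi(F(x))=\Psi(\lambda\varphi(x))+O(\delta)\qquad\text{for all }x\in\mathcal R .
$$

*Proof.* Put $T^0=\lambda nN/(\kappa\beta^2)$, so that $T^0\ge3N$ by (20). Since $\Sigma_0/N\le\kappa/n\le1/2$, the quantity $\frac TN(1-\Sigma_0/N)$ increases with $T$ in steps between $1/(2N)$ and $1/N$. Choose an integer $T\in[T^0,T^0+3N]$ for which it is within $1/N$ of $-1/4$ modulo $1$. Then

$$
T\le\frac{8nN}{\kappa\beta^2},\qquad T\xi\le16\delta^3N^2,\qquad\frac{T\Sigma_1}{N^2}=\frac\lambda4+O(\delta^3). \tag{21}
$$

Fix $x\in\mathcal R$. Run the Markov chain $W(x)$ for $T$ steps from a uniformly chosen member of $\mathcal T_l$. Let $\bar\sigma_l$ be the expected value of $\sigma$ at the team where it ends. Substituting

$$
n_l=\frac{a+b}2-\frac{b-a}2\,\sigma(l),\qquad\frac1{n_l}=\frac{a+b}{2ab}+\frac{b-a}{2ab}\,\sigma(l)
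$$

into $\Sigma(F(x))$ gives the exact formula

$$
\varphi(F(x))=\frac{a+b}{(b-a)N}\sum_l\bar\sigma_l-\frac1N\sum_l\sigma(l)\bar\sigma_l . \tag{22}
$$

Consider the first term. Restrict all vectors to the ring, and regard $\sigma$ as a vector on its members. Then $\sum_l\bar\sigma_l=\gamma'W^T\sigma$. The vector $\gamma/r$ is stationary for $W$, and $\gamma'\sigma=0$. Hence

$$
\Big|\sum_l\bar\sigma_l\Big|\le2\|\gamma/r-\gamma\|_1\le4N\xi .
$$

Since $(a+b)/(b-a)\le N$, the first term of (22) is $O(\delta^3)$.

For the second term, note that each move of the chain goes to a uniformly chosen member of the next team. The successive sojourn times are therefore independent. A sojourn in $\mathcal T_l$ has mean $1+n_l^{-1}\sum_{i\in\mathcal T_l}x_i+O(\xi^2)$ and variance $O(\xi)$. So the time $\tau_j$ of the $j$th move satisfies

$$
\mathbb E\tau_j=j\big(1+\Sigma(x)/N\big)+O(N\xi+j\xi^2),\qquad\operatorname{Var}\tau_j=O(j\xi).
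$$

Put $\nu=T(1-\Sigma(x)/N)$ and $j_\pm=\lfloor\nu\pm\delta N\rfloor\in[1,2T]$. Using $\Sigma(x)/N\le\xi$, (20) and (21), we obtain

$$
\mathbb E\tau_{j_\pm}=T\pm\delta N+O(\delta^3N),\qquad\operatorname{Var}\tau_{j_\pm}=O(\delta^3N^2).
$$

By Chebyshev's inequality, $\tau_{j_-}\le T<\tau_{j_+}$ with probability $1-O(\delta)$. On this event, the number of moves by time $T$ is within $2\delta N$ of $\lfloor\nu\rfloor$. Thus $\bar\sigma_l=\sigma(l+\lfloor\nu\rfloor)+O(\delta)$ for all but $O(\delta N)$ values of $l$.

For every integer $j$, we have $\frac1N\sum_l\sigma(l)\sigma(l+j)=1-4\operatorname{dist}(j/N,\mathbb Z)$. So (22) becomes

$$
\varphi(F(x))=4\operatorname{dist}(\nu/N,\mathbb Z)-1+O(\delta).
$$

By the choice of $T$ and (21), $\nu/N=-\frac14(1+\lambda\varphi(x))+O(\delta^3)$ modulo $1$. The lemma follows. ∎

*Proof of Theorem 3.* Let $T_1$ and $T_2$ be given by Lemma 10 for $\lambda=5/4$ and $\lambda=4$. They obey the required bound by (20). Fix $\delta$ so that the error in the lemma is below $10^{-4}$.

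We first connect the network. Choose an edge $(i,j)$ of the ring and an edge $(k,k^+)$ of the separate cycle. For a small $\eta>0$, move weight $\eta/\gamma_i$ from $c_{ij}$ to $c_{ik^+}$, and weight $\eta/\gamma_k$ from $c_{kk^+}$ to $c_{kj}$. The new matrix $C$ is stochastic and irreducible, with zero diagonal. It still has the stationary vector $\gamma$, so $\kappa(C)=b/a$. By continuity, for small $\eta$ and both values of $T$,

$$
|\varphi(F(x))-\Psi(\lambda\varphi(x))|\le10^{-3}\qquad(x\in\mathcal R). \tag{23}
$$

By (23) and Lemma 1, $\mathcal R$ is forward invariant.

For $\theta\in[-1,1]$, define $x^\theta\in\Delta$ by

$$
x^\theta_i=\frac{a+b+\theta(b-a)\sigma(l)}{2nn_l}\quad(i\in\mathcal T_l),
$$

and $x_i^\theta=1/n$ outside the ring. Then $0<x_i^\theta<\xi$ and $\varphi(x^\theta)=\theta$. For $\theta=-1$, this is the democratic state.

(i) Let $\mathcal I_0=[0.746,0.84]$ and $\mathcal I_1=[0.93,1.002]$. The map $v\mapsto\Psi(5v/4)$ sends $\mathcal I_0$ onto $[0.9325,1]$ and $\mathcal I_1$ onto $[0.7475,0.8375]$. By (23), if $x(0)\in\mathcal R$ and $\varphi(x(0))\in\mathcal I_1$, then $\varphi(x(s))$ alternates forever between $\mathcal I_1$ and $\mathcal I_0$. Since $\Psi$ is odd, the same holds for $-\mathcal I_1$ and $-\mathcal I_0$. As $-1$ is interior to $-\mathcal I_1$, no trajectory starting near $\frac1n\mathbf 1$ converges.

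The same map sends $[0.746,1.002]$ onto $[0.7475,1]$. Hence the two disjoint sets

$$
\{x\in\mathcal R:\ \pm\varphi(x)\in[0.746,1.002]\}
$$

are nonempty, compact, convex and forward invariant. By Brouwer's theorem, each contains an equilibrium. Both equilibria are interior by Lemma 1.

(ii) Put $g_s(\theta)=\varphi(F^s(x^\theta))$. We construct nested compact intervals $\mathcal K_s$ with $g_s(\mathcal K_s)=\mathcal J_{w_s}$, starting from $\mathcal K_0=\mathcal J_{w_0}$.

The map $v\mapsto\Psi(4v)$ takes the values $0.8$ and $-0.8$ at the endpoints of each of $\mathcal J_0$ and $\mathcal J_1$. By (23) and continuity, $g_{s+1}(\mathcal K_s)$ contains $[-0.799,0.799]$, and hence $\mathcal J_{w_{s+1}}$. So $g_{s+1}$ maps some compact subinterval $\mathcal K_{s+1}$ of $\mathcal K_s$ onto $\mathcal J_{w_{s+1}}$. Any $\theta\in\bigcap_s\mathcal K_s$ gives the required trajectory.

The intervals $\mathcal J_0$ and $\mathcal J_1$ are a positive distance apart. There are thus $2^s$ uniformly separated orbit segments of length $s$, which gives the entropy bound. ∎

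Theorems 2 and 3 together prove (1).

## VI. Conclusions

We have studied reflected appraisal when self-confidence equals the power exercised in a discussion of finite length. In this setting, a fixed network can produce multiple power structures, permanent oscillation or chaos. For large groups and $An^{-1/3}\le\epsilon\le n/A$, the shortest discussion that can cause failure has order $n(\epsilon^{-1}+\epsilon^{-4})$. For $\epsilon\le n^{-1/3}(\ln n)^{-2}$, convergence holds at every discussion length.

These are worst-case results for large $n$, and we have not optimized the constants. We have not decided whether convergence can fail when $n^{-1/3}(\ln n)^{-2}<\epsilon<An^{-1/3}$, although Theorem 2(a) still applies there. Our examples use a directed ring, so the thresholds for undirected networks also remain open.
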